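# Optimal Convex Anomaly Detection Using Short Windows of Compressed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual subspace method learns normal network traffic from a window of $L$ snapshots and raises an alarm when a new snapshot lies far from the $K$ principal components. It has been suggested that compressing the $N$ links to $M$ measurements improves detection when the window is short. We ask how well any detector with a convex acceptance region can do with such a window. This class contains the residual subspace method, its compressed versions and all positive semidefinite Mahalanobis rules. For strong low-rank Gaussian traffic in white noise and anomalies of unknown direction, we find the exact asymptotic power envelope of the class and prove that the residual subspace method attains it. The smallest detectable anomaly energy has order $N\sqrt{1/M+K/L^2}$ in units of the noise variance. Compression therefore never helps, but it costs nothing once $M\gg L^2/K$. When $K\ll L\ll\sqrt{KM}$ and the traffic is strong enough, every convex detector is powerless against anomalies that a nonconvex rule detects reliably. The main tool is a sharp Gaussian inequality: adding a convex function to $\|Z\|^2$ cannot bring any two of its quantiles closer together.

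## I. Introduction

Normal traffic in a wide-area network changes over time, so a monitor must relearn it from a short window of recent snapshots. The standard monitor applies principal component analysis (PCA) to the window and thresholds the residual energy of each new snapshot [2], [3]. In a large network, the window holds far fewer snapshots than there are links.

Pham, Saha, Lazarescu and Venkatesh [1] apply this detector to compressed snapshots. Besides saving computation, they argue that compression gives finer time resolution, since the sample covariance has full rank once $L>M$ rather than $L>N$. In their short-window experiments the compressed detector outperforms the original.

The data processing inequality does not exclude such a gain. With an estimated subspace, PCA is not an optimal test, and discarding data can improve a suboptimal rule. However, the two detectors have something in common: each accepts a snapshot when it falls in a *convex set* computed from the window. This leads to our question. *For a given window length and number of measurements, what is the best detector with a convex acceptance region?*

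We answer it for the signal-plus-noise model of [1], with Gaussian traffic and unknown principal directions. Our contributions are as follows.

1. We bound the receiver operating characteristic (ROC) of every convex detector. No invariance or quadratic form is assumed.
2. We show that the residual subspace method attains the bound when the principal traffic is strong. This gives the exact trade-off between $L$ and $M$.
3. To obtain the exact bound, we prove that $\|Z\|^2$ is the least dispersed of all equally strongly convex functions of a Gaussian vector $Z$.

Section II reviews earlier work and Section III states the problem. Section IV presents the results, Section V evaluates them for typical network sizes, and Section VI concludes. The main proofs are in the appendices.

## II. Related Work

The closest analysis is that of Ding and Kolaczyk [4]. They compute the power lost by compressed PCA in a spiked model with known covariance, and show that an estimated covariance suffices when $L\ge M$. They leave the case $L\ll M$ open. For strong principal components, we show that the necessary and sufficient condition is $L\gg\sqrt{KM}$.

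Many high-dimensional tests replace the inverse covariance in Hotelling's statistic by a positive semidefinite estimate. Examples use random projection [5], ridge regularization [6], or eigenvalue shrinkage optimized for power when dimension and sample size are proportional [7]. A recent preprint [8] bounds the maximin power of tests built from particular statistics in a spiked two-sample model. These works study or optimize within specified families. Our bound covers all convex sets, with no relation assumed between $L$ and $M$.

The bias of out-of-sample principal component scores is well known [9], and Aoshima and Yata [10] correct for it in mean tests. The nonconvex rule in Section IV-D follows the same idea, using the classical prediction-variance factor from regression. We include it only to show that convexity is the cause of our bound. The classical optimality of convex acceptance regions [11] concerns convexity in the sufficient statistic of an exponential family, which differs from convexity in the new snapshot.

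Our Gaussian inequality is similar in spirit to the S-inequality [12], which compares dilations of symmetric convex sets. Bounding a surface integral by a volume integral is a familiar step in work on Gaussian perimeter [13]. We have not seen the inequality itself before.

## III. Background and Problem Identification

### A. PCA and Compressed Anomaly Detection

A centered snapshot of normal traffic is
$$x=\Psi\Lambda^{1/2}s+n,\qquad s\sim\mathcal N(0,I_K),\quad n\sim\mathcal N(0,\sigma^2I_N),$$
where $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$ and $\lambda_1\ge\dots\ge\lambda_K>0$. The principal directions are unknown. We model this by drawing $\Psi\in\mathbb R^{N\times K}$ once, with independent $\mathcal N(0,1/N)$ entries, so that its columns are nearly orthonormal. Each snapshot has its own independent $s$ and $n$.

An anomaly adds an independent vector $a\sim\mathcal N(0,\rho\sigma^2I_N)$. Its direction is uniform and its energy is close to $\rho N\sigma^2$.

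The monitor sees $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ has orthonormal rows and is independent of the traffic. The case $M=N$ is the uncompressed one. The monitor has a window $Y=[y_1,\dots,y_L]$ of normal snapshots and must decide whether one new snapshot $y$ contains an anomaly. We write $P_{FA}$ and $P_D$ for its false alarm and detection probabilities.

The *subspace detector* uses the squared prediction error (SPE)
$$t_{SPE}(y)=\|\hat Py\|^2,\qquad \hat P=I-\hat U\hat U^T,$$
where $\hat U$ holds the $K$ leading sample eigenvectors. To separate the ROC from the accuracy of a threshold formula, we calibrate by ranks [17]. We reserve $m=\lfloor\sqrt L\rfloor$ snapshots and compute $\hat U$ from the others. An alarm is raised when $t_{SPE}(y)$ exceeds the $\lceil(m+1)(1-\beta)\rceil$-th smallest SPE of the reserved snapshots, taken as $+\infty$ if this index exceeds $m$. Exchangeability gives $P_{FA}\le\beta$.

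### B. Convex Detectors

A *convex detector* chooses a closed convex set $A\subseteq\mathbb R^M$ containing the origin, and raises an alarm when $y\notin A$. The choice may depend measurably on the window, on independent randomness and on the parameters $\Lambda,\sigma,\rho$. The condition $0\in A$ says that the mean traffic raises no alarm.

Any threshold on a norm or seminorm of $y$ gives such a detector. This includes the SPE with any number of components, Hotelling's $T^2$ and its regularized versions. A rule that raises an alarm whenever one of several convex detectors does is also convex. Invertible linear maps preserve convexity, so the class covers sensing matrices whose rows are not orthonormal, such as those in [1].

Throughout, $\beta\in(0,1)$ is fixed and limits are taken along any sequence of problems with
$$K\ge2,\qquad K/L\to0,\qquad K/M\to0. \tag{1}$$
The number $K$ may be fixed or growing.

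## IV. Proposed Approach and Analysis

### A. A limit for all convex detectors

Let $g\sim\mathcal N(0,1)$ be independent of a chi-square variable $\chi^2_K$, and define
$$V=\frac{\chi^2_K}{L}+\sqrt{\frac2M}\,g,\qquad P^*(M,L)=\Pr(V+\rho>v_\beta), \tag{2}$$
where $\Pr(V>v_\beta)=\beta$. The standard deviation of $V$ is
$$\nu(M,L)=\sqrt{2/M+2K/L^2}. \tag{3}$$

**Theorem 1:** Let $L_*=L+N\sigma^2/\lambda_K$. Every convex detector with $P_{FA}\le\beta$ satisfies
$$P_D\le P^*(M,L_*)+o(1).$$

*Remarks:* The reason is geometric. Errors in the learned subspace leak principal traffic into the residual. For strong traffic, a normal snapshot with scores $s$ has residual energy close to $M\sigma^2(1+\|s\|^2/L)$. Normal snapshots therefore lie near a hyperboloid that is narrowest at $s=0$. A convex set cannot follow this waist, so it must treat the term $\|s\|^2/L$ as noise.

To make this exact, we must exclude any gain from tilting or bending the boundary of $A$. The next result does so. Let $q_X$ denote the quantile function of $X$. We write $X\le_{\rm disp}X'$ if
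$$q_X(v)-q_X(u)\le q_{X'}(v)-q_{X'}(u)\qquad\text{for all }0<u<v<1.$$

**Theorem 2:** Let $Z\sim\mathcal N(0,I_K)$ with $K\ge1$. For every convex function $\psi:\mathbb R^K\to\mathbb R$,
$$\|Z\|^2\le_{\rm disp}\|Z\|^2+\psi(Z).$$

*Remarks:* No symmetry of $\psi$ is needed, and constant $\psi$ gives equality. The corresponding comparison of variances is elementary, because $\operatorname{Cov}(\|Z\|^2,\psi(Z))=\mathbb E\,\Delta\psi(Z)\ge0$ for smooth $\psi$ of moderate growth. An ROC bound requires the comparison at every pair of quantiles.

### B. Optimality of the subspace detector

We now assume that the principal traffic is strong, in the sense that
$$\frac{\lambda_K\min(L,M)}{N\sigma^2}\to\infty. \tag{4}$$
This holds, for example, when each component contributes at least a fixed fraction of the noise power to an average link.

**Theorem 3:** Under (4), the subspace detector has $P_{FA}\le\beta$ and
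$$P_D=P^*(M,L)+o(1)=P^*(M,L_*)+o(1).$$
It is therefore asymptotically most powerful among convex detectors, for every anomaly strength.

*Remarks:* The detector uses $K$ but not $\Lambda$, $\sigma$ or $\rho$. The smallest anomaly energy that a convex detector can detect has order $N\sigma^2\nu(M,L)$. The proof of Theorem 3 works for each fixed $\Psi$ whose compressed principal eigenvalues are much larger than $\sigma^2(1+M/L)$. Theorem 1 bounds an average over $\Psi$, and hence also the worst-case power of any convex rule that keeps its level for all $\Psi$.

### C. Temporal analysis in the compressed domain

Let $c_\beta$ be the upper $\beta$ quantile of $g$.

**Corollary 1:** Assume (4).

(a) No linear compression followed by a convex detector of level $\beta$ exceeds the power of the uncompressed subspace detector by more than $o(1)$. This holds even if the sensing matrix is chosen from the uncompressed window.

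(b) If $MK/L^2\to\infty$, the powers of the compressed and uncompressed subspace detectors differ by $o(1)$, however large $N$ is.

(c) Let $\rho=\delta\sqrt{2/M}$ with $\delta>0$ fixed. The power of the subspace detector tends to $\Pr(g>c_\beta-\delta)$, its value for a known subspace, if and only if $L^2/(KM)\to\infty$. If $L^2/(KM)\to0$, every convex detector of level $\beta$ has $P_D\le\beta+o(1)$.

*Proof:* For (a), the preimage of a closed convex set under a linear map is closed and convex, so Theorems 1 and 3 apply with $M=N$. For (b), the Gaussian term in (2) is negligible for both $M$ and $N$.

For (c), write $\sqrt{M/2}\,(V-\mathbb EV)=g+\xi$, where $\xi$ is independent of $g$ and has variance $KM/L^2$. If this variance tends to zero, the stated limit follows. If it tends to infinity along a subsequence, then $\rho/\nu\to0$ and $P^*\to\beta$. If it has a positive finite subsequential limit, the limiting test thresholds a shifted Gaussian plus nondegenerate independent noise. Its power is strictly smaller, by uniqueness in the Neyman–Pearson lemma. ∎

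*Remarks:* The window length at which performance changes is $\sqrt{KM}$, far below the length $M$ at which the sample covariance reaches full rank. Part (b) supports the use of compression with short windows, with the number of measurements set by $L^2/K$ rather than $K\log N$.

### D. Detection without convexity

Let $Y_0$ be the part of the window used for PCA. Define the leverage of a snapshot and a corrected statistic by
$$\ell(y)=y^T\hat U(\hat U^TY_0Y_0^T\hat U)^{-1}\hat U^Ty,\qquad t'(y)=\frac{t_{SPE}(y)}{1+\ell(y)}.$$
We calibrate $t'$ by ranks as before. Its acceptance region is a solid hyperboloid.

**Proposition 1:** Suppose that $\lambda_K/[N\sigma^2(1+M/L)]\to\infty$ and that $\rho=\delta\sqrt{2/M}$ with $\delta$ fixed. Then the detector based on $t'$ has $P_{FA}\le\beta$ and $P_D\to\Pr(g>c_\beta-\delta)$.

*Remarks:* We have not optimized the condition on $\lambda_K$. Under it, when $K\ll L\ll\sqrt{KM}$ and $\delta$ is large, this rule has power close to one. By Corollary 1(c), no convex detector does better than guessing in the same setting.

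## V. Numerical Illustration

Table I evaluates (3), which is proportional to the detectable energy per link. These are values of the asymptotic formula, not simulations. The first two rows use the short-window setting of [1]. The last two use the largest network mentioned there, with one day of ten-minute snapshots.

**TABLE I. Detection scale of the best convex detector**

| $N$ | $K$ | $L$ | $M$ | $\nu(M,L)$ | $\nu(M,\infty)$ |
|---|---|---|---|---|---|
| 500 | 4 | 100 | 500 | 0.0693 | 0.0632 |
| 500 | 4 | 100 | 118 | 0.1332 | 0.1302 |
| 1,230,572 | 6 | 144 | 1,230,572 | 0.0241 | 0.0013 |
| 1,230,572 | 6 | 144 | 35,000 | 0.0252 | 0.0076 |

In the small network, the short window costs about 10% and compression costs a factor of about 1.9. Subspace estimation error in our model thus does not explain the gain observed in [1]. That gain may come from effects we do not model, such as anomalies inside the window.

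In the large network the order is reversed. The short window costs a factor of about 19, while 35-fold compression adds less than 5%.

## VI. Conclusion

We have determined the best asymptotic ROC available to a convex detector with $L$ training snapshots and $M$ measurements, and shown that the residual subspace method attains it. Compression cannot improve on it and is free when $M\gg L^2/K$. Reaching known-subspace performance with a window of order $\sqrt{KM}$ or shorter requires a nonconvex acceptance region.

The results assume Gaussian traffic, white residual noise, a clean window and anomalies of unknown direction. Theorem 1 also holds for weak principal components, but we do not claim that it is attained there.

## Appendix 1: Standard Facts

**(F1)** For $n\ge k$, all singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$ [16].

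**(F2)** Among balls of a given positive radius, the centered ball has strictly the largest standard Gaussian measure. This follows from the Poisson mixture representation of the noncentral chi-square law.

**(F3)** If $X\le_{\rm disp}X'$ and $E$ is independent of both with a log-concave density, then $X+E\le_{\rm disp}X'+E$ [14], [15, Sec. 3.B].

**(F4)** If $X$ has a log-concave density, its shifts have monotone likelihood ratio. Hence
$$H_X(\alpha)=\Pr\big(X+\rho>q_X(1-\alpha)\big)$$
is nondecreasing and concave on $[0,1]$. The variables $\chi^2_K$ for $K\ge2$ and $\log\chi^2_M$ have log-concave densities, and convolution preserves log-concavity.

It suffices to prove our limits along subsequences. We may therefore assume that $K$ is constant or tends to infinity, that the two terms of $V$ carry convergent shares of its variance, and that $\rho/\nu$ converges in $[0,\infty]$. Then $(V-\mathbb EV)/\nu$ converges in law. The limiting distribution function is continuous, and strictly increasing wherever its value lies in $(0,1)$. This gives the following.

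**(F5)** If $\rho/\nu\to\infty$, then $P^*\to1$. Otherwise, $H_X(\beta+o(1))=P^*+o(1)$ for any $X$ that has the same limit as $V$ after centering and division by $\nu$.

## Appendix 2: Proof of Theorem 2

Let $\gamma$ denote the standard Gaussian density and measure, and let $F_K$ be the distribution function of $\chi^2_K$. Put $f(z)=\|z\|^2+\psi(z)$ and $G(t)=\Pr(f(Z)\le t)$.

The function $G$ is continuous and strictly increasing on $[\min f,\infty)$. Mollifications of $\psi$ are convex and converge pointwise, so the corresponding quantiles converge. We may thus assume that $\psi$ is smooth. For $t>\min f$, the coarea formula gives
$$G'(t)=\int_{\{f=t\}}\frac{\gamma}{\|\nabla f\|}.$$
The derivative of a quantile function is the reciprocal of the density. It therefore suffices to prove
$$G'(t)\le F_K'(r^2)\qquad\text{whenever }G(t)=F_K(r^2),\ r>0. \tag{5}$$
Subtracting a constant from $f$, we take $t=0$. Let $C=\{f\le0\}$, a compact convex set with smooth boundary. Convexity of $\psi$ gives
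$$f(z')\ge f(z)+\nabla f(z)\cdot(z'-z)+\|z'-z\|^2. \tag{6}$$

**Step 1: choice of a center.** By (6) at the minimizer of $f$, the set $C$ lies in a ball of radius $\sqrt{-\min f}$ about that minimizer. By (F2), $\min f\le-r^2$, with strict inequality unless the minimizer is the origin.

Let $b$ be the point of $\{f\le-r^2\}$ nearest to the origin. If $b\ne0$, then $\min f<-r^2$, so the Lagrange conditions hold: $f(b)=-r^2$ and $\nabla f(b)=-2\kappa b$ for some $\kappa>0$. In that case (6) gives
$$\|w\|^2-2\kappa\,b\cdot w\le r^2\qquad\text{whenever }b+w\in C. \tag{7}$$

**Step 2: if $b\ne0$, then $r^2<K$.** When $b\ne0$ we have $f(0)>-r^2$. By (6) at the origin, $C$ then lies in a ball strictly smaller than
$$C'=\{z:\|z\|^2+\nabla f(0)\cdot z\le r^2\}.$$
Hence $\gamma(C')>F_K(r^2)$.

Each line through the origin meets $\partial C'$ on opposite sides, at distances $re^u$ and $re^{-u}$ for some $u\ge0$. Thus $\gamma(C')$ is an average over lines of
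$$\tfrac12\big[F_K(r^2e^{2u})+F_K(r^2e^{-2u})\big].$$
The derivatives of the two terms in $u$ have opposite signs, and the ratio of their magnitudes is $\exp(2Ku-r^2\sinh2u)$. If $r^2\ge K$, this ratio is at most one. The expression is then largest at $u=0$, which gives $\gamma(C')\le F_K(r^2)$, a contradiction.

**Step 3: a drift inequality.** Put $\theta(t)=1/(r^2+t^2)$ and $w=z-b$. We claim that
$$I:=\int_C(b\cdot w)\,\theta(\|w\|)\,\gamma(z)\,dz\ge0. \tag{8}$$
This is trivial for $b=0$, so assume $b\ne0$. For a unit vector $\omega$, let $v=b\cdot\omega$, and let $R>0$ be the distance from $b$ to $\partial C$ in direction $\omega$. Define
$$p(t)=t^{K-1}\gamma(b+t\omega),\qquad J(t)=\int_0^t\tau\,\theta(\tau)\,p(\tau)\,d\tau,\qquad a(t)=t-\frac{r^2}{t}.$$
Then $I=\int vJ(R)\,d\omega$, and (7) says that $a(R)\le2\kappa v$.

Since $a'(t)=1/(t^2\theta(t))$, the substitution $\tau=\zeta t$ gives $a'(t)J(t)=\Gamma(t,v)\,p(t)$, where
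$$\Gamma(t,v)=\int_0^1\zeta^K\,\frac{r^2+t^2}{r^2+\zeta^2t^2}\,\exp\Big(\tfrac12(1-\zeta^2)t^2+(1-\zeta)vt\Big)\,d\zeta.$$
The function $\Gamma$ increases in $v$, and $\Gamma(t,0)$ increases in $t$. With $\Gamma_0=\Gamma(r,0)>0$, we show that
$$2\kappa vJ(R)\ge\Gamma_0\int_r^Rp(t)\,dt, \tag{9}$$
where the integral is signed. Recall that $J$ is increasing and $a(r)=0$.

- If $R\ge r$, then $v\ge0$, and
$$2\kappa vJ(R)\ge a(R)J(R)\ge\int_r^Ra'J\ge\Gamma_0\int_r^Rp.$$
- If $R<r$ and $v\ge0$, the left side of (9) is nonnegative and the right side is negative.
- If $R<r$ and $v<0$, then
$$2\kappa vJ(R)\ge a(R)J(R)\ge-\int_R^ra'J\ge-\Gamma_0\int_R^rp.$$

Integrating (9) over $\omega$ and using (F2), we obtain
$$2\kappa I\ge\Gamma_0\big[\gamma(C)-\gamma(\{\|z-b\|\le r\})\big]\ge0,$$
which proves (8).

**Step 4: the density bound.** For $z\in\partial C$, inequality (6) with $z'=b$ gives $\nabla f(z)\cdot w\ge r^2+\|w\|^2$. Hence $1/\|\nabla f\|\le\theta\,w\cdot\mathbf n$, where $\theta=\theta(\|w\|)$ and $\mathbf n$ is the outward unit normal. The divergence theorem and (8) give
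$$G'(0)\le\int_C\operatorname{div}\big(\theta\,w\,\gamma(z)\big)\,dz=\int_Ch(w)\gamma(z)\,dz-I\le\int_Ch(w)\gamma(z)\,dz,$$
where
$$h=(K-\|w\|^2)\theta-2\|w\|^2\theta^2=(K+r^2-2)\theta+2r^2\theta^2-1.$$
Let $h_0$ be the value of $h$ on $\|w\|=r$. Then
$$h-h_0=\Big(\theta-\frac1{2r^2}\Big)\big(K+r^2-1+2r^2\theta\big)$$
has the sign of $r-\|w\|$. Consequently,
$$G'(0)\le h_0F_K(r^2)+\int_{\|w\|\le r}\big(h(w)-h_0\big)\,\gamma(b+w)\,dw. \tag{10}$$

We may replace $\gamma(b+w)$ by $\gamma(w)$ in this upper bound. Only $b\ne0$ needs an argument, and then $r^2<K$ by Step 2. A uniform unit vector satisfies $\mathbb E\,\omega_1^{2j}\le(2j-1)!!/K^j$. For $t\le r$, expanding the exponential therefore gives
$$\mathbb E_\omega\frac{\gamma(b+t\omega)}{\gamma(t\omega)}=e^{-\|b\|^2/2}\,\mathbb E_\omega e^{-t\,b\cdot\omega}\le\exp\Big(\frac{\|b\|^2}2\Big(\frac{t^2}K-1\Big)\Big)\le1.$$
Since $h-h_0$ is radial and nonnegative on the ball, the replacement is valid. A second use of the divergence theorem yields
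$$G'(0)\le\int_{\|w\|\le r}h(w)\gamma(w)\,dw=\int_{\|w\|=r}\frac{\gamma}{2r}=F_K'(r^2).$$
This is (5). ∎

## Appendix 3: Proof of Theorem 1

We first restate Theorem 2 as an ROC bound.

**Lemma 1:** Let $c>0$ and let $\psi:\mathbb R^K\to(-\infty,\infty]$ be convex and lower semicontinuous. With $s\sim\mathcal N(0,I_K)$ independent of $\chi^2_M$, put
$$X=c\|s\|^2+\log\chi^2_M,\qquad W=X+\psi(s).$$
Then $\Pr(W>-\rho)\le H_X(\Pr(W>0))$.

*Proof:* Suppose first that $\psi$ is finite. Theorem 2 and (F3) give $X\le_{\rm disp}W$, and both variables have positive densities on $\mathbb R$. Let $u=\Pr(W\le-\rho)$ and $v=\Pr(W\le0)$. Then
$$q_X(v)-q_X(u)\le q_W(v)-q_W(u)=\rho.$$
So $u\ge\Pr(X\le q_X(v)-\rho)$, which is the claim.

The case $\psi\equiv\infty$ is trivial. Any other $\psi$ is the increasing limit of its Moreau envelopes, which are finite and convex. The claim follows by monotone convergence and the monotonicity of $H_X$. ∎

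We now take $\sigma=1$ and $\nu=\nu(M,L_*)$. By (F5) we may assume $\rho=O(\nu)$. Then $\rho\sqrt K\to0$ by (1).

**Step 1: the law of a new snapshot.** The matrix $B=\Phi\Psi\Lambda^{1/2}$ has independent $\mathcal N(0,\Lambda/N)$ rows. Let $S\in\mathbb R^{K\times L}$ hold the scores of the window. Given $(Y,S)$, the rows of $B$ are independent Gaussian vectors with common covariance
$$T=(SS^T+N\Lambda^{-1})^{-1}.$$
Write $\hat B$ for the conditional mean of $B$. Given also its own scores $s$, an anomalous snapshot has law $\mathcal N(\hat Bs,(1+\rho+s^TTs)I_M)$. We can therefore represent it as
$$y=\hat Bs+R\omega,\qquad R^2=(1+\rho+s^TTs)\,\chi^2_M, \tag{11}$$
where $\omega$ is uniform on the unit sphere of $\mathbb R^M$, and $s$, $\omega$, $\chi^2_M$ and $(Y,S)$ are independent. A normal snapshot has the same representation with $\rho=0$.

We condition on $\mathcal F$, consisting of $Y$, $S$, $\omega$ and the detector's randomness. Its law is the same under both hypotheses, and it determines $A$. By (F1), outside an event of probability $o(1)$,
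$$\frac{1-o(1)}{L_*}\,I\preceq T\preceq\frac{1+o(1)}{L}\,I. \tag{12}$$
All errors below are uniform over $\mathcal F$ satisfying (12).

**Step 2: reduction to a concave boundary.** By (11), (12) and Chebyshev's inequality, under both hypotheses
$$\frac{R^2}{M(1+\operatorname{tr}T)}=1+O_P\Big(\rho+\frac{\sqrt K}{L}+\frac1{\sqrt M}\Big)=1+o_P(K^{-1/2}).$$
Hence there are $\mathcal F$-measurable radii $0<R_0<R_1$, with $R_1/R_0=1+o(K^{-1/2})$, such that $R\in[R_0,R_1]$ with probability $1-o(1)$ under both hypotheses. For $i=0,1$, define the closed convex set
$$D_i=\{s:\ \hat Bs+t\omega\in A\text{ for some }t\in[0,R_i]\}.$$
Since $A$ is convex and contains the origin, $D_0\subseteq D_1\subseteq(R_1/R_0)D_0$. Pinsker's inequality for two Gaussians differing in scale gives
$$\Pr(s\in D_1\setminus D_0)=O\big(\sqrt K\,(R_1/R_0-1)\big)=o(1).$$

For $s\in D_0$, let $\varphi(s)$ be the largest $t\in[0,R_1]$ with $\hat Bs+t\omega\in A$. The function $\varphi$ is concave and upper semicontinuous. If $R\in[R_0,R_1]$ and $s\notin D_1\setminus D_0$, convexity of $A$ gives
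$$y\in A\iff s\in D_0\ \text{ and }\ R\le\varphi(s). \tag{13}$$

**Step 3: strong convexity.** The ellipsoid $\mathcal E=\{s:s^TTs\le\sqrt{K/L}\}$ has probability $1-o(1)$ by Markov's inequality. With $u=s^TTs$,
$$\nabla^2\log(1+s^TTs)=\frac{2T}{1+u}-\frac{4Tss^TT}{(1+u)^2}\succeq\frac{2(1-u)}{(1+u)^2}\,T.$$
So $\log(1+s^TTs)-c\|s\|^2$ is convex on $\mathcal E$ for a deterministic $c=(1-o(1))/L_*$. Define
$$\psi(s)=\log(1+s^TTs)-c\|s\|^2-2\log\varphi(s)$$
on $\mathcal E\cap D_0$, and $\psi=\infty$ elsewhere. This function satisfies the assumptions of Lemma 1. Let $X$ and $W$ be as in that lemma.

**Step 4: conclusion.** By (11) and (13), the following hold outside events of conditional probability $o(1)$. A normal snapshot is accepted exactly when $W\le0$. An anomalous snapshot is accepted whenever $W\le-\rho$, because $\log(1+\rho+u)\le\log(1+u)+\rho$.

Let $\alpha_{\mathcal F}$ be the conditional false alarm probability. By Lemma 1, the conditional detection probability is at most
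$$H_X\big(\min\{1,\alpha_{\mathcal F}+o(1)\}\big)+o(1).$$
We have $\mathbb E\,\alpha_{\mathcal F}\le\beta$, and $H_X$ is nondecreasing and concave by (F4). Jensen's inequality gives
$$P_D\le H_X(\beta+o(1))+o(1).$$
Finally, $cL_*\to1$ and $\sqrt{M/2}\,\log(\chi^2_M/M)$ tends in law to $\mathcal N(0,1)$. By (F5), the right side equals $P^*(M,L_*)+o(1)$. ∎

## Appendix 4: Proofs of Theorem 3 and Proposition 1

Take $\sigma=1$ and condition on $B=\Phi\Psi\Lambda^{1/2}$. Since $m=o(L)$, we write $L$ for the number of columns of $Y_0$. Let $P$ project onto the orthogonal complement of the range of $B$, and put
$$\lambda=\lambda_{\min}(B^TB),\qquad\varepsilon=(1+M/L)/\lambda.$$
By (F1), $\lambda\ge(1-o_P(1))M\lambda_K/N$. Thus (4) gives $\varepsilon\to0$, and the assumption of Proposition 1 gives $M\varepsilon\to0$, both in probability. Matrix errors below are in operator norm.

Let $S$ hold the scores of $Y_0$. A rotation of the columns that depends only on $S$ brings $Y_0$ to the form
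$$[\,C+W_1,\ W_2\,],\qquad C=B(SS^T)^{1/2}.$$
Here $W_1\in\mathbb R^{M\times K}$ and $W_2\in\mathbb R^{M\times(L-K)}$ are independent standard Gaussian matrices, independent of $S$.

**Lemma 2:** If $\varepsilon\to0$, then
$$\hat P-P=O_P(\sqrt\varepsilon),\qquad\hat PC=-PW_1+O_P(\sqrt{M\varepsilon}).$$

*Proof:* Put $F=C+W_1$ and $\Delta=W_2W_2^T-(L-K)I$. By (F1), the smallest singular values of $C$ and $F$ are at least $(1-o_P(1))\sqrt{\lambda L}$, and $\|\Delta\|=O_P(M+\sqrt{ML})$.

The matrix $H=FF^T+\Delta$ differs from $Y_0Y_0^T$ by a multiple of the identity. It therefore commutes with $\hat P$, and Weyl's inequality gives $\|\hat PH\|\le\|\Delta\|$. Multiplying $\hat PFF^T=\hat PH-\hat P\Delta$ on the right by $F(F^TF)^{-1}$, we get
$$\hat PF=(\hat PH)(\hat PF)(F^TF)^{-1}-\hat P\Delta F(F^TF)^{-1}.$$
Hence $\|\hat PF\|\le O_P(\varepsilon)\|\hat PF\|+O_P(\sqrt{M\varepsilon})$, so $\|\hat PF\|=O_P(\sqrt{M\varepsilon})$.

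It follows that $\hat PC=\hat PF-\hat PW_1$ has norm $O_P(\sqrt M)$. The projections $P$ and $\hat P$ have equal rank, so
$$\|\hat P-P\|=\|\hat P(I-P)\|\le\|\hat PC\|/\sigma_{\min}(C)=O_P(\sqrt\varepsilon).$$
Substituting this into $\hat PC=\hat PF-\hat PW_1$ proves the second claim. ∎

*Proof of Theorem 3:* We have $\hat PB=\hat PC(SS^T)^{-1/2}$. By Lemma 2 and (F1), its squared singular values satisfy $\mu_i=(1+o_P(1))M/L$, uniformly in $i\le K$. Given $B$ and $Y_0$, the SPE of a new snapshot is distributed as
$$(1+\rho)\chi^2_{M-2K}+\sum_{i=1}^K(1+\rho+\mu_i)g_i^2, \tag{14}$$
where the $g_i$ are standard Gaussian and all the variables are independent.

Let $t_0=M-K+\sum_i\mu_i$ and $\nu=\nu(M,L)$, and suppose that $\rho=O(\nu)$. The sum $\sum_i(\mu_i/M-1/L)(g_i^2-1)$ has conditional variance $o_P(K/L^2)$. Also $\sum_i(g_i^2-1)/M=o_P(M^{-1/2})$. Therefore
$$\frac{t_{SPE}-t_0}{M}=\rho+\frac{\chi^2_K-K}{L}+\frac{\chi^2_{M-2K}-(M-2K)}{M}+o_P(\nu).$$
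After division by $\nu$, the conditional law has the same limit as that of $(\rho+V-\mathbb EV)/\nu$.

The reserved snapshots are conditionally independent draws from (14) with $\rho=0$, and $m\to\infty$. Their order statistic is thus $t_0+M(v_\beta-\mathbb EV)+o_P(M\nu)$. This gives $P_D=P^*(M,L)+o(1)$.

The case $\rho/\nu\to\infty$ follows because (14) increases with $\rho$. Finally, (4) gives $L_*/L\to1$, so $P^*(M,L_*)=P^*(M,L)+o(1)$ by (F5). ∎

*Proof of Proposition 1:* Write a new snapshot as $y=Cu+e$, where $u=(SS^T)^{-1/2}s$ and $e\sim\mathcal N(0,(1+\rho)I)$. A normal snapshot has $\rho=0$. We have $\|u\|^2=O_P(K/L)=o_P(1)$, and Lemma 2 gives
$$\hat Py=Pe-PW_1u+O_P(\sqrt{M\varepsilon}).$$
The variables $e$, $W_1$ and $u$ are independent. So $e^TPW_1u=O_P(\sqrt M\|u\|)$ and $\|PW_1u\|^2=\|u\|^2(M-K+O_P(\sqrt M))$. Since $M\varepsilon\to0$,
$$t_{SPE}(y)=\|Pe\|^2+(M-K)\|u\|^2+o_P(\sqrt M). \tag{15}$$

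Let $Q=\hat U^TC$. Its smallest singular value is at least $(1-o_P(1))\sqrt{\lambda L}$ by Lemma 2. By (F1),
$$Q^{-1}\hat U^T[\,C+W_1,\ W_2\,]=[\,I,\ 0\,]+O_P(\sqrt\varepsilon),\qquad Q^{-1}\hat U^Ty=u+O_P(\sqrt\varepsilon).$$
Hence $\ell(y)=\|u\|^2+o_P(M^{-1/2})$. Combining this with (15) and $\|Pe\|^2=M-K+O_P(\sqrt M)$, we obtain
$$t'(y)=\|Pe\|^2+o_P(\sqrt M).$$

The leading term has law $(1+\rho)\chi^2_{M-K}$ and is independent across snapshots. By Markov's inequality, for each fixed $\eta>0$ the fraction of reserved snapshots whose error exceeds $\eta\sqrt M$ tends to zero in probability. The threshold is therefore $M-K+c_\beta\sqrt{2M}+o_P(\sqrt M)$, and $P_D\to\Pr(g>c_\beta-\delta)$. The bound $P_{FA}\le\beta$ follows from exchangeability. ∎

## References

[1] D. S. Pham, B. Saha, M. Lazarescu, and S. Venkatesh, "Scalable network-wide anomaly detection using compressed data," Curtin University of Technology, 2009.

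[2] A. Lakhina, M. Crovella, and C. Diot, "Diagnosing network-wide traffic anomalies," in *Proc. ACM SIGCOMM*, 2004.

[3] J. E. Jackson and G. S. Mudholkar, "Control procedures for residuals associated with principal component analysis," *Technometrics*, vol. 21, 1979.

[4] Q. Ding and E. D. Kolaczyk, "A compressed PCA subspace method for anomaly detection in high-dimensional data," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] M. E. Lopes, L. Jacob, and M. J. Wainwright, "A more powerful two-sample test in high dimensions using random projection," in *Proc. NIPS*, 2011.

[6] H. Li, A. Aue, D. Paul, J. Peng, and P. Wang, "An adaptable generalization of Hotelling's $T^2$ test in high dimension," *Ann. Statist.*, vol. 48, 2020.

[7] B. D. Robinson and V. Latimer, "Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions," arXiv:2502.02006.

[8] "When does covariance adjustment cost power in high-dimensional two-sample mean tests?" arXiv:2612.45183.

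[9] S. Lee, F. Zou, and F. A. Wright, "Convergence and prediction of principal component scores in high-dimensional settings," *Ann. Statist.*, vol. 38, 2010.

[10] M. Aoshima and K. Yata, "Two-sample tests for high-dimension, strongly spiked eigenvalue models," *Statist. Sinica*, vol. 28, 2018.

[11] A. Birnbaum, "Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests," *Ann. Math. Statist.*, vol. 26, 1955.

[12] R. Latała and K. Oleszkiewicz, "Gaussian measures of dilatations of convex symmetric sets," *Ann. Probab.*, vol. 27, 1999.

[13] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1807, 2003.

[14] T. Lewis and J. W. Thompson, "Dispersive distributions, and the connection between dispersivity and strong unimodality," *J. Appl. Probab.*, vol. 18, 1981.

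[15] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[17] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.
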